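# Dependent Rounding via Orientations: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Gandhi, Khuller, Parthasarathy and Srinivasan showed how to round a fractional vector on the edges of a bipartite graph $(A,B,E)$ so that marginals are preserved, every degree goes to its floor or ceiling, and the edges at each vertex are negatively correlated. We give a short, self-contained proof of this theorem. The rounding step is the standard one, but writing it in terms of orientations has three effects:

- only cycles are used, and degree-preservation becomes an exact invariant;
- the marginals and both forms of negative correlation come from one inequality, proved without cases by dropping a nonnegative term; and
- one time bound, $O(|A|+|B|+\min\{|A|,|B|\}\cdot|E|)$ with unit-cost real arithmetic and biased coins, covers both general bipartite graphs and stars.

## 1 Introduction

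Rounding the variables of a linear program independently gives good tail bounds, but it breaks cardinality constraints. The dependent rounding theorem of Gandhi, Khuller, Parthasarathy & Srinivasan [7, Theorem 2.3] shows that both can be kept when the constraints are the vertex-degrees of a bipartite graph. The purpose of this note is to simplify its proof. We begin with the statement.

The input is a simple bipartite graph $G=(A,B,E)$ with $E\neq\emptyset$, and a number $x_f\in[0,1]$ for each $f\in E$. The output is a random vector $X\in\{0,1\}^E$. Let $d_v$ and $D_v$ be the sums of $x_f$ and of $X_f$, respectively, over the edges $f$ at a vertex $v$. Three properties are required.

**(P1): Marginal distribution.** $\Pr[X_f=1]=x_f$ for all $f\in E$.

**(P2): Degree-preservation.** In every outcome, $D_v\in\{\lfloor d_v\rfloor,\lceil d_v\rceil\}$ for all $v$.

**(P3): Negative correlation.** If $S$ is a set of edges with a common end-point and $b\in\{0,1\}$, then
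$$\Pr\Big[\bigwedge_{f\in S}(X_f=b)\Big]\le\prod_{f\in S}\Pr[X_f=b].$$

The theorem says that such an $X$ can be sampled in $O((|A|+|B|)\cdot|E|)$ time, and in linear time if $G$ is a star. As in [7], an arithmetic operation, a comparison, or a toss of a coin of given bias costs unit time.

The proof in [7] shifts values along cycles and maximal paths, and gives a separate argument for each property. Our starting point is to treat $x_f$ and $1-x_f$ alike, as the weights of the two directions of $f$. One extra vertex makes the weight leaving every vertex an integer, after which cycles suffice. An iteration takes weight off both directions of a cycle and returns all of it to one direction, chosen at random. A directed cycle leaves each vertex at most once and enters it at most once. Hence the products in (P3) are bi-affine in the two amounts being moved, with nonnegative coefficients, and this is all that the analysis needs.

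The random step is not new: it is the cycle-cancelling step of Cox [3] and of Kang & Payor [10], viewed as a merge in the manner of swap rounding [2]. What we contribute is the shorter analysis. Section 4 gives further credits and a comparison with earlier proofs.

**Organization of the paper.** Section 2 contains the entire proof and uses no outside results. Section 3 records two by-products, one being that the analysis also applies to the original algorithm of [7]. Section 4 discusses related work.

## 2 Dependent Rounding via Orientations

We round orientations in Section 2.1, and deduce the bipartite theorem in Section 2.2.

### 2.1 The Orientation Scheme

Let $H$ be a finite simple graph, not necessarily bipartite. Each edge $\{u,v\}$ has two *arcs*, $(u,v)$ and $(v,u)$. A *fractional orientation* $p$ gives the arcs nonnegative weights with $p(u,v)+p(v,u)=1$. It is an *orientation* if all weights are $0$ or $1$. The *out-weight* of a vertex $v$ is $\sum_u p(v,u)$. An edge is *floating* if both of its arcs have positive weight. A *fan* is a set of arcs with a common tail or with a common head. We identify sets of arcs with their indicator vectors.

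Suppose that all out-weights of $p$ are integers. Then no vertex meets exactly one floating edge. So a walk along floating edges can always continue without turning back, and its first repeated vertex closes a simple cycle. The scheme repeats the following iteration until no edge is floating.

> Take any simple cycle of floating edges, and let $C$ and $C'$ be its arc-sets in the two directions. Put
> $$\alpha=\min_{e\in C}p(e),\qquad \beta=\min_{e\in C'}p(e),\qquad q=p-\alpha C-\beta C'.$$
> With probability $\alpha/(\alpha+\beta)$, replace $p$ by $q+(\alpha+\beta)C$. Otherwise, replace it by $q+(\alpha+\beta)C'$.

**Lemma 2.1** *Let $p$ be a fractional orientation with integer out-weights. However the cycles are chosen, the scheme stops after at most $|E(H)|$ iterations. It returns an orientation $P$ with the same out-weights as $p$, and for every fan $S$,*
$$\mathbf E\Big[\prod_{e\in S}P(e)\Big]\le\prod_{e\in S}p(e).\tag{1}$$

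**Proof:** We use induction on the number of floating edges. If there are none, then $P=p$. Otherwise, consider the first iteration. We have $\alpha,\beta>0$, and $q\ge0$ because $C$ and $C'$ are disjoint. For $s,t\ge 0$, write
$$p_{s,t}=q+sC+tC'.$$
The iteration starts at $p_{\alpha,\beta}$ and moves to $p_{\alpha+\beta,0}$ or to $p_{0,\alpha+\beta}$.

The sets $C$ and $C'$ use the same edges and have the same tails, once each. So the edge-totals and out-weights of $p_{s,t}$ depend only on $s+t$, and the new vector is a fractional orientation with the same out-weights. It has fewer floating edges, since the lightest arc of the losing direction drops to $0$ and nothing changes off the cycle. The induction hypothesis therefore applies to it, and only (1) remains to be proved.

A fan has at most one arc in $C$ and at most one in $C'$. Since $q\geq0$, it follows that
$$F(s,t):=\prod_{e\in S}p_{s,t}(e)=c_0+c_1s+c_2t+c_3st\qquad\text{with } c_3\ge0.$$
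By the induction hypothesis,
$$\mathbf E\Big[\prod_{e\in S}P(e)\Big]\le\frac{\alpha}{\alpha+\beta}F(\alpha+\beta,0)+\frac{\beta}{\alpha+\beta}F(0,\alpha+\beta)=c_0+c_1\alpha+c_2\beta\le F(\alpha,\beta).$$
The last quantity is the right side of (1). □

### 2.2 From Orientations to Bipartite Graphs

Given $G$ and $x$, set $p(i,j)=x_f$ and $p(j,i)=1-x_f$ for each edge $f=\{i,j\}$ with $i\in A$ and $j\in B$. Let $w_v$ be the resulting out-weight of $v$. Form $H$ by adding a vertex $r$ and joining it to each $v$ whose $w_v$ is not an integer, with
$$p(v,r)=\lceil w_v\rceil-w_v,\qquad p(r,v)=1-p(v,r).$$
Every $v\ne r$ now has out-weight $\lceil w_v\rceil$. The out-weight of $r$ is also an integer, because all the out-weights add up to $|E(H)|$. Run the scheme on $H$, and output $X_f=P(i,j)$.

**Lemma 2.2** *The vector $X$ satisfies (P1), (P2) and (P3).*

**Proof:** *(P1).* A single arc is a fan, so (1) gives $\mathbf E[P(e)]\le p(e)$ for every arc $e$. Summed over the two arcs of an edge, both sides equal $1$. Hence equality holds for each arc.

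*(P2).* Exactly $\lceil w_v\rceil$ arcs of $P$ leave $v$. At most one of them goes to $r$, and none does if $w_v$ is an integer. So the number $W_v$ of those lying in $G$ is $\lfloor w_v\rfloor$ or $\lceil w_v\rceil$. This is (P2), because $(w_v,W_v)$ equals $(d_v,D_v)$ on $A$, and equals $(\deg_G v-d_v,\ \deg_G v-D_v)$ on $B$.

*(P3).* Direct the edges of $S$ from $A$ to $B$ if $b=1$, and from $B$ to $A$ if $b=0$. The resulting arcs form a fan. In view of (P1), inequality (1) for this fan is (P3). □

It remains to bound the running time. Let $k=\min\{|A|,|B|\}$. Keep the floating edges in doubly linked lists, one global list and one per vertex. Building $H$ and these lists takes linear time. (Each $\lceil w_v\rceil$ is found by counting up to at most $\deg_G v$.)

The smaller side of $G$, together with $r$, covers all edges of $H$. So a simple path in $H$ has at most $2k+2$ edges, and the walk of Section 2.1 repeats a vertex within $2k+3$ steps. Each step takes constant time: mark the current vertex, and leave it by one of the first two edges on its list. Clearing the marks and updating the weights and lists along the cycle also take $O(k)$ time. Finally, there are at most $|E(H)|\le3|E|$ iterations, since $r$ is joined only to end-points of edges of $G$. We have proved the main theorem.

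**Theorem 2.3** *For every simple bipartite graph $(A,B,E)$ with $E\ne\emptyset$ and every $x\in[0,1]^E$, the above algorithm returns $X\in\{0,1\}^E$ satisfying (P1), (P2) and (P3). With unit-cost real arithmetic and biased coins, its worst-case running time is*
$$O\big(|A|+|B|+\min\{|A|,|B|\}\cdot|E|\big).$$
*In particular, the time is $O((|A|+|B|)\cdot|E|)$, and it is linear for stars.*

## 3 Two By-products

Neither observation in this section is needed for Theorem 2.3.

### 3.1 The original algorithm

The algorithm of [7] works in $G$ itself. It picks a simple cycle of floating edges, or a path of floating edges whose two ends meet no other floating edge. It then raises and lowers the values alternately along it, as far as $[0,1]$ allows. The sign of the change is random, with probabilities that make the mean change zero. We check that this is our scheme with a particular choice of cycles, so that Lemma 2.2 holds for it too.

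Our iteration adds either $\beta(C-C')$ or $-\alpha(C-C')$ to $p$. These are the two largest feasible moves, and the mean change is zero. On a cycle of $G$, the arcs of $C$ go alternately from $A$ to $B$ and from $B$ to $A$. So the two iterations coincide on such a cycle.

For a path, let $v$ be an end and let $u$ be its neighbour on the path. Since the out-weight of $v$ in $H$ is an integer, the edge $\{v,r\}$ exists and is floating, and $p(v,u)+p(v,r)=1$. Thus
$$p(r,v)=p(v,u)\qquad\text{and}\qquad p(v,r)=p(u,v).$$
Closing the path through $r$ therefore gives a floating cycle whose two new edges affect neither $\alpha$ nor $\beta$. Again the iterations coincide on $G$.

Finally, once $G$ has no floating edge, neither does $H$, because no vertex meets exactly one. So the two algorithms stop together.

### 3.2 Degrees on one side

The fans at $r$ have not yet been used, apart from single arcs. They recover the negative correlation of degrees found by Saha & Srinivasan [11, Theorem 4.4].

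**Corollary 3.1** *Let $T\subseteq A$ or $T\subseteq B$ consist of vertices whose $d_v$ is not an integer, and put $Z_v=D_v-\lfloor d_v\rfloor$. Then for $b\in\{0,1\}$,*
$$\Pr\Big[\bigwedge_{v\in T}(Z_v=b)\Big]\le\prod_{v\in T}\Pr[Z_v=b].$$

**Proof:** We have $Z_v=P(r,v)$ for $v\in A$, and $Z_v=P(v,r)$ for $v\in B$. So the event on the left says that $P$ contains a certain fan at $r$. Apply (1), recalling that $\mathbf E[P(e)]=p(e)$ for every arc $e$. □

## 4 Discussion

We first record where the ingredients come from. The scheme of [7] builds on the pipage rounding of Ageev & Sviridenko [1] and on Srinivasan's method for stars [12]. The latter is closely related to the pivotal sampling of Deville & Tillé [4].

Adding slack entries so that only cycles are needed, and moving along a cycle without bias, go back at least to Cox [3]. Kang & Payor [10] use the same step for circulations, and give faster implementations. Their analysis concerns marginals and conservation of flow, and does not treat negative correlation. Deterministic rounding of fractional orientations along cycles is also standard; see [9, Lemma 5] for a recent instance. Pooling two weights and awarding the total to one side, with proportional odds, is the merge operation of Chekuri, Vondrák & Zenklusen [2].

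Several analyses of negative correlation precede ours. Lemma 4.1 of [2] isolates the argument of [7]. It distinguishes whether zero, one or two factors of the product change, and handles the last case by a second-moment computation. Harvey & Olver [8] work on matroid base polytopes with functions that are *concave under swaps*. Theirs is the closest idea to ours: the inequality $c_3\geq 0$ says that $F$ is concave on the line $s+t=\alpha+\beta$. Doerr [5] gives a different, bit-by-bit scheme for inputs with finite binary expansions. The survey of Doerr & Wahlström [6] gives a unified correctness proof for several schemes.

Our detailed comparison is with [7], with or without the argument of [2] or [8] substituted for its proof of (P3). That substitution leaves the other parts of the proof in place, whereas Section 2 removes them as follows.

| Component | Earlier proof | Section 2 |
|---|---|---|
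| Object found in an iteration | a cycle or a maximal path | a cycle |
| (P1) | a martingale argument | (1) for single arcs |
| (P2) | follow each vertex until at most one floating edge remains, then treat the last edge | out-weights never change |
| (P3) | a case analysis or a concavity argument, applied to $x$ and to $1-x$ | drop the term $c_3\alpha\beta$ |
| Time for stars | a separate observation | the case $k=1$ |

The price is the construction of $H$ at the start of Section 2.2. The simplification lies in the analysis, and we claim no new rounding mechanism.

We close with a question. For stars with a suitable pairing order, Theorem 2.4 of [7] gives a conditional strengthening of (P3), which we have not reproved. Can it also be obtained from a single expansion like that of $F$?

## References

[1] Ageev, A., and Sviridenko, M. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization 8* (2004), 307–328.

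[2] Chekuri, C., Vondrák, J., and Zenklusen, R. Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348 (2009).

[3] Cox, L. H. A constructive procedure for unbiased controlled rounding. *Journal of the American Statistical Association 82* (1987), 520–524.

[4] Deville, J.-C., and Tillé, Y. Unequal probability sampling without replacement through a splitting method. *Biometrika 85* (1998), 89–101.

[5] Doerr, B. Generating randomized roundings with cardinality constraints and derandomizations. In *Proc. Symposium on Theoretical Aspects of Computer Science* (2006), pp. 571–583.

[6] Doerr, B., and Wahlström, M. How to generate randomized roundings with dependencies and how to derandomize them. In *Algorithm Engineering*, LNCS 9220, Springer (2016), pp. 159–184.

[7] Gandhi, R., Khuller, S., Parthasarathy, S., and Srinivasan, A. Dependent rounding and its applications to approximation algorithms. *J. ACM 53* (2006), 324–360.

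[8] Harvey, N. J. A., and Olver, N. Pipage rounding, pessimistic estimators and matrix concentration. In *Proc. ACM-SIAM Symposium on Discrete Algorithms* (2014). arXiv:1307.2274.

[9] Jafari, A. The modular Nash–Williams theorem. arXiv:2610.07034 (2026).

[10] Kang, D., and Payor, J. Flow rounding. arXiv:1507.08139 (2015).

[11] Saha, B., and Srinivasan, A. A new approximation technique for resource-allocation problems. *Random Structures & Algorithms 52* (2018). arXiv:1001.1470.

[12] Srinivasan, A. Distributions on level-sets with applications to approximation algorithms. In *Proc. IEEE Symposium on Foundations of Computer Science* (2001), pp. 588–597.
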